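\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title[ARCH representations of stochastic volatility]{ARCH representations of stochastic volatility models and minimax density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider stationary returns $Y_t=\sigma_t\eta_t$ with i.i.d.\ innovations of known law. We ask when the volatility can be driven by these innovations alone, without changing the law of $(Y_t)$. Under mild conditions, this is possible if and only if the conditional entropy of $\sigma_0$ given the past returns is zero or infinite. For the usual stochastic volatility models with continuous state, including those with leverage or long memory, one can even take $\sigma_t=f(\eta_{t-1},\eta_{t-2},\ldots)$. Markov switching models with finitely many regimes have no such representation. We also show that i.i.d.\ deconvolution is an exact submodel of the geometrically mixing first-order ARCH model. Hence the deconvolution rates of Comte, Dedecker and Taupin for the density of $\ln(\sigma_t^2)$, which are logarithmic for Gaussian innovations, are minimax in that model.
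\end{abstract}
\maketitle

\section{Introduction}

Let $\nu$ be a centered probability law with a density on $\mathbb R$. By a \emph{model} we mean a strictly stationary sequence $((\sigma_t,\eta_t))_{t\in\mathbb Z}$ in which $\sigma_t>0$, and $\eta_t$ has law $\nu$ and is independent of $(\sigma_s,\eta_{s-1})_{s\le t}$. One observes the returns
\begin{equation}\label{model}
Y_t=\sigma_t\eta_t .
\end{equation}
With $Z_t=\ln(Y_t^2)$, $X_t=\ln(\sigma_t^2)$ and $\varepsilon_t=\ln(\eta_t^2)$, this reads $Z_t=X_t+\varepsilon_t$. The law $\nu$ is known and fixed. We assume throughout that the Fourier transform $f_\varepsilon^*$ of the density $f_\varepsilon$ of $\varepsilon_t$ does not vanish, as is the case for Gaussian $\nu$.

This framework contains two families. In stochastic volatility models, $\sigma_t$ has a noise of its own. In ARCH-type models it has none: $\sigma_t=f(\eta_{t-1},\eta_{t-2},\ldots)$, or $\sigma_t=f(\sigma_{t-1},\eta_{t-1})$. Comte, Dedecker and Taupin \cite{CDT}, following van Es \emph{et al.}\ \cite{ESZ}, estimate the density $g$ of $X_t$ by deconvolution. They show that, for ARCH-type models, one gets the rates of the i.i.d.\ deconvolution problem \cite{Fan}. For Gaussian $\nu$ and Sobolev densities these rates are logarithmic. The i.i.d.\ lower bounds, however, use a volatility independent of the innovations. They leave open whether the absence of a second noise allows better rates, or whether it can be detected at all.

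Our aim is to settle this by determining which laws of returns can be produced with a single noise. We obtain three results.

First, under mild conditions, the second noise can be removed if and only if the conditional entropy of $\sigma_0$ given the past returns is $0$ or $\infty$ (Theorem \ref{criterion}).

Next, the standard stochastic volatility models with continuous state have \emph{exactly} the same law of returns as a model $\sigma_t=f(\eta_{t-1},\eta_{t-2},\ldots)$ with the same $\nu$ (Theorems \ref{multthm} and \ref{markovthm}). No test can therefore distinguish them from the ARCH class, even with an infinite sample. Markov switching models with finitely many regimes have no such representation.

Finally, every lower bound for i.i.d.\ deconvolution holds unchanged for geometrically mixing first-order ARCH models (Theorem \ref{minimax}). For Gaussian $\nu$, the logarithmic lower bound persists when the recursion is an arbitrarily strong contraction.

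The links between the two families that we know of are approximate or of second order. GARCH models have diffusion limits \cite{Nelson}, but the corresponding experiments need not be asymptotically equivalent \cite{Wang}. Weak GARCH representations \cite{DN,MR} concern linear projections. On a finite horizon, a process which does not anticipate a noise is a weak limit of processes adapted to it \cite{Lacker}, but such approximations do not preserve the law of the returns. On the statistical side, polynomial rates are known for the recursion and the volatility path in nonparametric GARCH models \cite{MK,DSC}. These models are invertible, that is, $\sigma_t$ is a function of past \emph{returns}. Invertibility is not assumed in \cite{CDT}, and it can fail in standard parametric families \cite{Sorokin}.

The closest construction comes from information theory. The posterior matching scheme of Shayevitz and Feder \cite{SF} is a recursion that makes the outputs of a channel i.i.d. It is a nonlinear analogue of all-pass filters \cite{BDT}. For instance, let $\nu=\mathcal N(0,1)$, let $G_a$ be the distribution function of the Gamma$(a,1)$ law, and set
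\[
\sigma_{t+1}^{-2}=G_a^{-1}\circ G_{a+1/2}\big(\sigma_t^{-2}+\eta_t^2/2\big),\qquad \sigma_0^{-2}\sim G_a .
\]
The sum and the ratio of two independent Gamma variables with the same scale are independent, so the returns are i.i.d.\ rescaled Student variables. We borrow from \cite{SF} the idea of recycling the randomness that the observations do not reveal. The additional difficulty is to make the recycled variable a function of the past innovations alone, while reproducing exactly a prescribed dependent process. We also use the purification argument of Aumann \emph{et al.}\ \cite{AKRRW}, the interval algorithm \cite{HH}, the category and marker methods of ergodic theory \cite{BR,KS}, and the study of the atoms of sample measures in the manner of Le Jan \cite{LeJan}.

Section 2 describes the models. The representation theorems are stated in Section 3 and the minimax bounds in Section 4. Section 5 contains the proofs.

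\section{The models and their dependence properties}

We write $Y_{<t}=(Y_{t-1},Y_{t-2},\ldots)$, $Y_{\le t}=Y_{<t+1}$ and $Y_s^t=(Y_s,\ldots,Y_t)$, and similarly for other sequences. All spaces are standard Borel, all maps are Borel, and ``uniform'' means uniform on $[0,1]$.

\subsection{Models with a single noise}
A model is a \emph{single-shock model} if, for some $f$,
\begin{equation}\label{single}
\sigma_t=f(\sigma_{<t},\eta_{<t}).
\end{equation}
The two classes singled out in \cite{CDT} are special cases. The first one, which we call the class of \emph{ARCH models}, is
\begin{equation}\label{shift}
\sigma_t=f(\eta_{t-1},\eta_{t-2},\ldots).
\end{equation}
The second one is the first-order recursion
\begin{equation}\label{markov}
\sigma_t=f(\sigma_{t-1},\eta_{t-1}).
\end{equation}

\subsection{Models with a second noise, and examples}
Let $(W_t,\xi_t,\eta_t)$ be i.i.d.\ with independent components, where $W_t>0$ and $\xi_t$ is uniform. Our first class is
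\begin{equation}\label{mult}
\sigma_t=W_t\,A(W_{<t},\xi_{\le t},\eta_{<t}),
\end{equation}
where $A$ is any positive function. It contains the log-normal model with leverage
\[
X_t=c+\phi X_{t-1}+b\,\eta_{t-1}+w_t,\qquad |\phi|<1,\quad w_t\sim\mathcal N(0,v),\quad v>0.
\]
By the Wold decomposition, it also contains every model in which $(X_t)$ is Gaussian, purely nondeterministic and independent of $(\eta_t)$, whatever its memory.

Our second class is that of hidden Markov models
\begin{equation}\label{hmm}
\sigma_t=h(S_t),\qquad S_{t+1}=\Phi(S_t,\eta_t,\xi_t).
\end{equation}
Here $(S_t,\eta_t,\xi_t)$ is stationary, $\xi_t$ is uniform, and $\eta_t$, $\xi_t$ and $(S_{\le t},\eta_{<t},\xi_{<t})$ are independent. We shall assume one of the following conditions.
\begin{itemize}
\item[(A)] $\Phi$ does not depend on its second argument, and $(S_t)$ is $\beta$-mixing.
\item[(B)] $S_t$ is a function of $(\eta_{<t},\xi_{<t})$, and the laws of the variables $\Phi(s,u,\xi_0)$ have densities with respect to a common $\sigma$-finite measure.
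\end{itemize}
Condition (A) covers every aperiodic positive Harris chain independent of the innovations, such as a sampled square-root diffusion or an ergodic Markov switching volatility. Condition (B) allows feedback. An example is $\sigma_{t+1}^2=(b+c\eta_t^2)\sigma_t^2+w_t$, where $b,c\ge0$, $b+c\,\E\eta_0^2<1$, and $w_t$ is positive and integrable with a density.

\subsection{Equivalence and measures of dependence}
Two models are \emph{equivalent} if their sequences $(Y_t)_{t\in\mathbb Z}$ have the same law. For bounded $\phi$,
\[
\E\big[e^{ixZ_0}\phi(Y_{<0})\big]=f_\varepsilon^*(x)\,\E\big[e^{ixX_0}\phi(Y_{<0})\big].
\]
Hence equivalent models give the same law to $(\sigma_0,Y_{<0})$. In particular they have the same marginal law of the volatility, the same conditional law $\pi_t$ of $\sigma_t$ given $Y_{<t}$, and the same conditional entropy
\begin{equation}\label{H}
H=\E\big[-\ln\pi_0(\{\sigma_0\})\big]\in[0,\infty].
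\end{equation}
The model is invertible if and only if $H=0$. If, with positive probability, $\pi_0$ is not purely atomic, then $H=\infty$. We denote Shannon entropy by $\Ent$ and mutual information by $I$.

Finally, $\beta_\infty(k)$ is the $\beta$-mixing coefficient between $(Y_t,\sigma_t)_{t\le0}$ and $(Y_t,\sigma_t)_{t\ge k}$. It is the total variation distance between their joint law and the product of their laws.

\section{The representations}

\subsection{A necessary and sufficient condition}

\begin{thm}\label{criterion}
\begin{enumerate}
\item Every single-shock model satisfies $H=0$ or $H=\infty$.
\item Conversely, consider any model such that $(Y_t)$ is ergodic and $I(\sigma_0;Y_0)<\infty$. If $H=0$ or $H=\infty$, it is equivalent to a single-shock model.
\end{enumerate}
\end{thm}

The condition $I(\sigma_0;Y_0)<\infty$ holds as soon as $f_\varepsilon$ is bounded and $X_0,\varepsilon_0$ are integrable. Part (1) implies, for example, that an ARCH model whose volatility takes finitely many values is always invertible.

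A solution of \eqref{single} may carry information from the infinitely remote past. We now turn to the stronger form \eqref{shift}, which excludes this.

\subsection{ARCH models with independent returns}

\begin{prop}\label{iid}
Let $\mu$ be a nonatomic law on $(0,\infty)$ and let $\rho\in(0,1)$. There exists a model, of both forms \eqref{shift} and \eqref{markov}, such that $\sigma_t$ has law $\mu$, the returns are i.i.d., and $\beta_\infty(k)\le\rho^{k-1}$ for all $k\ge1$. Moreover, there is an i.i.d.\ uniform sequence $(U_t)$, independent of the whole sequence $(Y_t)$, such that $U_t$ is a fixed function of $\eta_{<t}$.
\end{prop}

The existence of a recursion \eqref{markov} with i.i.d.\ returns is essentially Theorem III.2 of \cite{SF}. What we need in addition is the form \eqref{shift}, a mixing bound free of $\mu$, and the sequence $(U_t)$, which will play the role of a second noise.

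The recursion can also be made regular. For $\kappa\in(0,1)$, consider the conditions
\begin{equation}\label{contr}
\begin{aligned}
|\ln f(s,u)-\ln f(s',u)|&\le\kappa\,|\ln s-\ln s'|,\\
\E\,|f(s,\eta_0)^2-f(s',\eta_0)^2|&\le\kappa\,|s^2-s'^2|,
\end{aligned}
\end{equation}
for all $s,s'>0$ and $u\neq0$. The second one is the contraction condition used in \cite{CDT}.

\begin{prop}\label{smooth}
Let $\nu=\mathcal N(0,1)$. Let $g$ be a density of class $C^2$ which vanishes on some $(-\infty,x_0]$, is positive on $(x_0,\infty)$, is nondecreasing near $x_0$, and is proportional to $e^{-2x}$ for large $x$. For every $\kappa\in(0,1)$, there exists a model \eqref{markov} satisfying \eqref{contr}, such that $X_t$ has density $g$ and the returns are i.i.d. This model is also of the form \eqref{shift}.
\end{prop}

\subsection{Application to stochastic volatility models}

\begin{thm}\label{multthm}
Every model \eqref{mult} in which the law of $W_0$ is nonatomic is equivalent to an ARCH model \eqref{shift}.
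\end{thm}

\begin{thm}\label{markovthm}
Consider Model \eqref{hmm}.
\begin{enumerate}
\item Assume {\rm(A)} or {\rm(B)}. If the law of $\sigma_0$ is not purely atomic, the model is equivalent to an ARCH model \eqref{shift}.
\item Assume {\rm(A)}. If $\sigma_0$ is discrete, with $0<\Ent(\sigma_0)<\infty$, the model is not equivalent to any single-shock model.
\end{enumerate}
\end{thm}

Let us comment on these results. They involve no moment condition and no mixing rate. A test of the hypothesis \eqref{shift} with level $\alpha$ has power at most $\alpha$ against each model of Theorem \ref{multthm} or Theorem \ref{markovthm}(1).

The innovation law is not identified within the class \eqref{shift} either. A Student variable is a product $W_t\eta_t$ with $\eta_t$ Gaussian. By Theorem \ref{multthm}, every stationary GARCH process with Student innovations is thus an ARCH process \eqref{shift} with Gaussian innovations.

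\begin{rem}{\rm
Since $H$ is preserved by equivalence, the representation of a noninvertible model is noninvertible. The functions $f$ of Theorems \ref{multthm} and \ref{markovthm} are only shown to be Borel. We do not know whether the form \eqref{shift} can be reached for \emph{every} model $\sigma_t=F(\xi_{\le t},\eta_{<t})$ with $H=\infty$. Theorem \ref{criterion} gives only the form \eqref{single}.}
\end{rem}

\section{Minimax bounds for density estimation}

For a class $\mathcal M$ of models in which $X_0$ has a density $g\in\mathbb L_2(\mathbb R)$, let
\[
\mathcal R_n(\mathcal M)=\inf_{\hat g}\sup_{\mathcal M}\E\|\hat g-g\|^2,
\]
where $\|\cdot\|$ is the $\mathbb L_2$-norm and $\hat g$ is any estimator based on $Y_1^n$. Let $\mathcal G$ be a set of square integrable densities. Among the models with $g\in\mathcal G$, we define three classes:
\begin{itemize}
\item $\mathcal I(\mathcal G)$, where $(\sigma_t)$ is i.i.d.\ and independent of $(\eta_t)$;
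\item $\mathcal A_\rho(\mathcal G)$, where \eqref{shift} and \eqref{markov} hold and $\beta_\infty(k)\le\rho^{k-1}$ for all $k\ge1$;
\item $\mathcal C_\kappa(\mathcal G)$, where \eqref{shift} holds, and \eqref{markov} holds with $f$ satisfying \eqref{contr}.
\end{itemize}

\begin{thm}\label{minimax}
For every $\mathcal G$, every $\rho\in(0,1)$ and every $n\ge1$,
\[
\mathcal R_n(\mathcal A_\rho(\mathcal G))\ge\mathcal R_n(\mathcal I(\mathcal G)).
\]
The same holds for any other loss, and also if the estimators on both sides are based on $Z_1^n$.
\end{thm}

Thus the rates of \cite{CDT} are minimax for ARCH models whenever they are minimax for i.i.d.\ data. Let us make the Gaussian case explicit. For $s>0$, let $\mathcal G_s$ be the set of densities such that
\begin{equation}\label{sob}
\int|g^*(x)|^2(1+x^2)^s\,dx\le C_1,\qquad\int x^2g^2(x)\,dx\le M_2 .
\end{equation}
We take $C_1,M_2$ large enough for the standard Cauchy density to satisfy both inequalities strictly.

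\begin{cor}\label{gauss}
Let $\nu=\mathcal N(0,1)$ and $\rho,\kappa\in(0,1)$. There are positive constants $c,C$ such that, for large $n$,
\[
c(\ln n)^{-2s}\le\mathcal R_n(\mathcal A_\rho(\mathcal G_s))\le C(\ln n)^{-2s}
\quad\text{and}\quad
\mathcal R_n(\mathcal C_\kappa(\mathcal G_s))\ge c(\ln n)^{-2s}.
\]
The constant $c$ depends neither on $\rho$ nor on $\kappa$.
\end{cor}

The penalized estimator of \cite{CDT} reaches this rate on $\mathcal A_\rho(\mathcal G_s)$ without knowing $s$, so it is adaptive in the minimax sense. The second bound should be compared with \cite{DSC}, where contraction in the volatility at fixed \emph{return} leads to polynomial rates. Contraction at fixed \emph{innovation}, however strong, does not.

\section{Proofs}

We use freely two facts: a uniform variable can be split into countably many independent ones, and one can draw from a probability kernel by means of a uniform variable. Three lemmas are postponed to Section \ref{lemmas}.

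\subsection{Proof of Theorem \ref{criterion}}

\noindent{\bf Proof of (1).} Assume \eqref{single} and $H<\infty$. Then $\pi_t$ is purely atomic. Order its atoms by decreasing mass, breaking ties by position, and let $J_t$ be the rank of $\sigma_t$. Since $J_0\le1/\pi_0(\{\sigma_0\})$, we have $\E\ln J_0<\infty$, and so $\Ent(J_0)<\infty$. The variables $(J_{<0},Y_{<0})$ determine $(\sigma_{<0},\eta_{<0})$, hence $J_0$. By martingale convergence for conditional entropies,
\[
h_n:=\Ent(J_0\mid J_{-n}^{-1},Y_{<0})\longrightarrow0 .
\]
Put $r_n=\Ent(J_1^n\mid Y_{\le n})$, $r_0=0$, and $\iota=I(J_0;Y_0\mid Y_{<0})$. The chain rule and stationarity give
\[
r_n=r_{n-1}+h_{n-1}-I(J_1^n;Y_n\mid Y_{<n})\le r_{n-1}+h_{n-1}-\iota .
\]
Thus $0\le r_n\le\sum_{j<n}h_j-n\iota$, which forces $\iota=0$. So $Y_0$ and $\sigma_0$ are independent given $Y_{<0}$. But given $Y_{<0}$ and $\sigma_0=s$, the law of $Y_0$ is that of $s\eta_0$, and this law determines $s$. Hence $\sigma_0$ is a function of $Y_{<0}$, and $H=0$.

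\medskip
\noindent{\bf Proof of (2).} If $H=0$, the model already satisfies \eqref{single}. Assume $H=\infty$, and let $\pi_t^+$ be the law of $\sigma_t$ given $Y_{\le t}$. The variable $\ln(d\pi_0^+/d\pi_0)(\sigma_0)$ is integrable, since its mean is $I(\sigma_0;Y_0\mid Y_{<0})\le I(\sigma_0;Y_0)$. Therefore
\begin{equation}\label{Hplus}
\E\big[-\ln\pi_0^+(\{\sigma_0\})\big]=\infty .
\end{equation}

\emph{Step 1: a category argument.} Let $\mathcal J$ be the set of laws of $((\sigma_t,Y_t))_{t\in\mathbb Z}$ for the models equivalent to the given one. These laws have the same one-dimensional marginals, and their defining properties are preserved by weak limits. So $\mathcal J$ is a nonempty compact metrizable space. Set
\[
D(P)=\E_P\Var_P(\arctan\sigma_0\mid\sigma_{<0},Y_{<0})=\inf_\phi\E_P(\arctan\sigma_0-\phi)^2,
\]
where $\phi$ ranges over the bounded continuous functions of finitely many coordinates with negative index. The map $D$ is upper semicontinuous, and $D(P)=0$ means that \eqref{single} holds. By Baire's theorem, it suffices to show that each open set $\{D<1/j\}$ is dense.

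\emph{Step 2: construction.} Fix $P\in\mathcal J$ and $\delta\in(0,1/2)$. Divide $(0,\infty)$ into $d$ cells on each of which $\arctan$ varies by at most $\delta$, and let $\alpha_t$ be the label of the cell of $\sigma_t$. Let $N$ be large and $a=\lceil\delta N\rceil$. Starting from $Y_{<0}$ with its true law, we generate the period $0\le t<N$ as follows. We always set $Y_t=\sigma_t\eta_t$ with a fresh innovation.

For $0\le t<a$, draw $\sigma_t$ from $\pi_t$ with fresh randomness. Then $Y_{<a}$ has its true law, and given $Y_{<a}$ the vector $\sigma_0^{a-1}$ has law $\bigotimes_{0\le t<a}\pi_t^+$. Code this vector by a real number, and let $\Theta$ be its randomized probability integral transform under that conditional law. Then $\Theta$ is uniform and independent of $Y_{<a}$. Moreover, $(\sigma_0^{a-1},Y_{<a})$ determines a number $\hat\Theta$ such that
\[
|\Theta-\hat\Theta|\le\ell:=\prod_{0\le t<a}\pi_t^+(\{\sigma_t\}).
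\]

Put $\Lambda_{a-1}=[0,1]$. For $a\le t<N$, cut $\Lambda_{t-1}$ into $d$ consecutive intervals with lengths proportional to $P(\alpha_t=\cdot\mid\alpha_a^{t-1},Y_{<t})$. Let $\Lambda_t$ be the interval that contains $\Theta$, and let $\alpha_t$ be its label. Then draw $\sigma_t$ from $P(\sigma_t\in\cdot\mid\alpha_a^t,Y_{<t})$ with fresh randomness. By induction, $\Theta$ is uniform on $\Lambda_t$ given $(\alpha_a^t,Y_{\le t})$, and $(\alpha_a^t,Y_{\le t})$ has the same law as under $P$.

In particular $Y_{<N}$ has its true law, and we can repeat the construction on the following periods. A period uses the past only through the returns, so the laws obtained by starting at the times $-kN$ are consistent. They define a law $P_N$ which is invariant under the $N$-th power of the shift. The average $\bar P_N$ of its $N$ shifts belongs to $\mathcal J$. For each $w$, the laws of $(\alpha_0^w,Y_0^w)$ under $P$ and $\bar P_N$ are within $(a+w)/N$ in total variation. Hence $\bar P_N\to P$ weakly as $\delta\to0$ and $N\to\infty$.

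\emph{Step 3: the bound on $D(\bar P_N)$.} Conditioning successively gives $\E(1/|\Lambda_{N-1}|)\le d^N$. So the probability that $\Theta$ lies within $(2d)^{-N}$ of an endpoint of $\Lambda_{N-1}$ is at most $2^{1-N}$.

Next, $-\ln\ell$ is distributed as a sum of $a$ consecutive terms of a nonnegative stationary sequence. This sequence is a function of $(Y_t)$ and of an independent i.i.d.\ sequence, so it is ergodic. Its mean is infinite by \eqref{Hplus}. The ergodic theorem gives $\Pp(\ell>(2d)^{-N})\to0$.

Outside these two events, $\hat\Theta\in\Lambda_t$ for all $a\le t<N$. Then $\alpha_t$ is the label of the subinterval of $\Lambda_{t-1}$ containing $\hat\Theta$, and this label is a function of $(\sigma_{<t},Y_{<t})$. Bounding the variance by $1$ for $t<a$, we get
\begin{equation}\label{avg}
\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\E_{P_N}\Var_{P_N}(\arctan\sigma_t\mid\sigma_{<t},Y_{<t})\le\delta+\delta^2 .
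\end{equation}
The density of each shift of $P_N$ with respect to $\bar P_N$ is invariant under the $N$-th power of the shift. It is therefore almost surely a function of the coordinates with negative index. So all these laws give the same conditional law to $\sigma_0$ given the past, and the average in \eqref{avg} equals $D(\bar P_N)$. Letting $\delta\to0$ proves the required density. \hfill$\Box$

\subsection{Proof of Proposition \ref{iid}}
Let $\sigma\sim\mu$ and $\eta\sim\nu$ be independent, and let $Y=\sigma\eta$. Since $\nu$ has a density, the law of $\sigma$ given $Y$ is absolutely continuous with respect to $\mu$. So it is nonatomic, and so is the law of $\eta$ given $Y$. Apply Lemma \ref{extract} with $(V,\zeta)=(Y,\eta)$ and $\delta=\rho^2/16$.

Let $K_t$ and $C_t$ be the resulting functions of $(Y_t,\eta_t)$. Split $K_t$ into two uniform variables. Use the first to draw $\sigma_{t+1}$ from $\mu$, and call the second $U_{t+1}$. This defines a recursion \eqref{markov} with invariant law $\mu$. We take its stationary version.

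Fix $t_0$, and let $\mathcal O_t$ be generated by $(Y_s,C_s,U_s)_{t_0\le s<t}$. We claim that $\sigma_t$, $U_t$ and $\mathcal O_t$ are independent. This is true for $t=t_0$. If it is true for $t$, then $(\sigma_t,\eta_t)$ has law $\mu\otimes\nu$ and is independent of $(U_t,\mathcal O_t)$. By Lemma \ref{extract}, the four objects $K_t$, $(Y_t,C_t)$, $U_t$ and $\mathcal O_t$ are then independent, which gives the claim for $t+1$. This also shows that $((Y_t,C_t))$ and $(U_t)$ are two independent i.i.d.\ sequences.

Run a second chain $(\sigma_t^*)_{t\ge0}$ with the same innovations, from an independent $\sigma_0^*\sim\mu$. Its variables $C_t^*$ are also i.i.d. If $C_t=C_t^*=1$, then $K_t=K_t^*=\chi(\eta_t)$, and the two chains agree from time $t+1$ on. So $\sigma_n\ne\sigma_n^*$ requires at least $n/2$ zeros in one of the sequences $(C_t)_{0\le t<n}$ and $(C^*_t)_{0\le t<n}$. Hence, for $n\ge1$,
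\[
\Pp(\sigma_n\ne\sigma_n^*)\le2\cdot2^n\delta^{n/2}\le\rho^n .
\]
The second chain is independent of $(Y_t,\sigma_t)_{t\le-1}$, so $\beta_\infty(n+1)\le\rho^n$. Fixing a suitable value of $\sigma_0^*$, we also see that $\sigma_n$ equals a function of $\eta_0^{n-1}$ with probability at least $1-\rho^n$. By stationarity \eqref{shift} holds. Then $U_t$, a function of $(\sigma_{t-1},\eta_{t-1})$, is a function of $\eta_{<t}$. \hfill$\Box$

\subsection{Proof of Proposition \ref{smooth}}
Let $X\sim g$ and $\varepsilon$ be independent, and let $f_Z=g*f_\varepsilon$. The density of $\varepsilon$ given $X+\varepsilon=z$ is $p_z(v)=g(z-v)f_\varepsilon(v)/f_Z(z)$, where $f_\varepsilon(v)=(2\pi)^{-1/2}\exp(v/2-e^v/2)$.

Put $\bar g=g+|g'|+|g''|$ and $\bar f=f_\varepsilon+|f_\varepsilon'|$. If $g$ is exponential on $[x_1,\infty)$, then
\[
\frac{\bar g*\bar f(z)}{f_Z(z)}\le C\,\frac{\int_{-\infty}^{z-x_0}e^{2v}\bar f(v)\,dv}{\int_{-\infty}^{z-x_1}e^{2v}f_\varepsilon(v)\,dv}.
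\]
Both integrals have positive finite limits at $+\infty$ and are of exact order $e^{5z/2}$ at $-\infty$. So the left side is bounded by some $M$. Differentiating $p_z$, we obtain
\[
\|\partial_vp_z\|_1\le B\quad\text{and}\quad\|\partial_z\partial_vp_z\|_1\le B,\qquad\text{with }B=M+M^2 .
\]

Let $N\ge2B$, and let $\chi(v)$ be the fractional part of $Nv$. Given $X+\varepsilon=z$, the variable $\chi(\varepsilon)$ has density $\gamma_z(w)=N^{-1}\sum_{j\in\mathbb Z}p_z((j+w)/N)$ on $[0,1)$. A Riemann sum of mesh $1/N$ of a function $\phi$ differs from $\int\phi$ by at most $\|\phi'\|_1/N$. Applying this to $p_z$ and to $p_z-p_{z'}$ gives
\begin{equation}\label{riem}
|\gamma_z(w)-1|\le1/2,\qquad|\gamma_z(w)-\gamma_{z'}(w)|\le B|z-z'|/N .
\end{equation}
Let $\Gamma_z$ and $G$ be the distribution functions of $\gamma_z$ and $g$, with $G^{-1}(0)=x_0$. Define
\[
X_{t+1}=F(X_t\vee x_0,\varepsilon_t),\qquad F(x,v)=G^{-1}\big(\Gamma_{x+v}(\chi(v))\big).
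\]
If $X_t\sim g$, then $X_{t+1}$ has density $g$ and is independent of $Z_t$. It is also independent of $Y_t$, because the sign of $\eta_t$ is independent of $(X_t,\varepsilon_t)$. The induction of the preceding proof shows that the stationary returns are i.i.d.

By \eqref{riem}, for almost every $z$,
\[
|\partial_z\Gamma_z(w)|\le\frac BN\min(w,1-w)\le\frac{2B}N\min(\Gamma_z(w),1-\Gamma_z(w)).
\]
The assumptions on $g$ give $R:=\sup_{x>x_0}\min(G(x),1-G(x))/g(x)<\infty$. Hence $F(\cdot,v)$ is Lipschitz with constant $2BR/N$. For large $N$, this yields the first condition in \eqref{contr}, and \eqref{shift} follows by backward iteration.

Finally, $e^{G^{-1}(u)}\le C(1-u)^{-1/2}$ and $1-\Gamma_z(w)\ge(1-w)/2$, and $\chi(\varepsilon)$ has a density bounded by $3/2$. So $\E\sup_xe^{F(x,\varepsilon)}\le C'$, with $C'$ free of $N$. For $x,x'\ge x_0$,
\[
\E\big|e^{F(x,\varepsilon)}-e^{F(x',\varepsilon)}\big|\le\frac{2BRC'}N|x-x'|\le\frac{2BRC'e^{-x_0}}N\big|e^x-e^{x'}\big| .
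\]
The second condition in \eqref{contr} follows for large $N$. \hfill$\Box$

\subsection{Proof of Theorem \ref{multthm}}
Apply Proposition \ref{iid} to the law $\mu$ of $W_0$. Denote the resulting volatility by $W_t'$ and the returns by $V_t=W_t'\eta_t$. Split $U_t$ into two uniform variables $\tilde\xi_t$ and $U_t'$. Use $U_t'$ to draw $\tilde W_t$ from the law of $W_0$ given $W_0\eta_0=V_t$, and set $\tilde\eta_t=V_t/\tilde W_t$.

The sequence $(\tilde W_t,\tilde\xi_t,\tilde\eta_t)$ is i.i.d., with the same law as $(W_t,\xi_t,\eta_t)$ in \eqref{mult}. The variables $W_t'$ and $\tilde\xi_t$ are functions of $\eta_{<t}$, while $\tilde W_t$ and $\tilde\eta_t$ are functions of $\eta_{\le t}$. Therefore
\[
\sigma_t'=W_t'\,A(\tilde W_{<t},\tilde\xi_{\le t},\tilde\eta_{<t})
\]
is of the form \eqref{shift}. Its returns are $\sigma_t'\eta_t=\tilde W_tA(\tilde W_{<t},\tilde\xi_{\le t},\tilde\eta_{<t})\tilde\eta_t$, and they have the required law. \hfill$\Box$

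\subsection{Proof of Theorem \ref{markovthm}}

\noindent{\bf Proof of (1).} We cut time into blocks. The second noise of each block is read from one uniform variable, called the key, and each block produces the key of the next one. Under (A) or (B), the sequence $(Y_t)$ is ergodic. Let $\lambda$ be the law of $S_0$. Apply Lemma \ref{window} with $\delta=10^{-4}$, which gives an integer $n$. Let $b(s)$ be the conditional probability, given $S_0=s$, that its conclusion fails.

\emph{Step 1: the blocks.} Call $t$ a marker if $\eta_{t-r-1}<0$ and $\eta_{t-r},\ldots,\eta_{t-1}>0$. Let $1/N$ be the probability of this event, and choose $r$ so that $N\ge100n$. The markers can be read both from the innovations and from the returns.

Let $\Pp^+$ be the law of the original model given that $0$ is a marker, and let $\lambda^+$ be the law of $S_0$ under $\Pp^+$. The markers cut $(\eta_t)$ into blocks $e_i$, with $e_0=\eta_0^{L-1}$ and $L$ the first positive marker. Two occurrences of the sign pattern cannot overlap. So the blocks are i.i.d.\ under $\Pp^+$, and each $t\ge1$ is a marker with $\Pp^+$-probability at most $1/N$. The shift to the next marker preserves $\Pp^+$, so $S_L\sim\lambda^+$. With $\theta$ the shift, Kac's formula reads
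\begin{equation}\label{kac}
\E\phi=\frac1N\,\E^+\sum_{t=0}^{L-1}\phi\circ\theta^t,\qquad\phi\ge0 .
\end{equation}
Taking $\phi=b(S_0)$, we find an integer $t^*\in[0,N/100]$ such that
\begin{equation}\label{tstar}
\E^+\big[\mathbf 1_{L>t^*}\,b(S_{t^*})\big]\le0.01,\qquad\Pp^+(L<t^*+n)\le0.02 .
\end{equation}

\emph{Step 2: one block.} Let $S_0\sim\lambda^+$, a uniform key $K$ and $(\eta_t)_{t\ge0}$ be independent. Split $K$ into $K'$ and $K''$. Generate $(S_t)_{t\ge1}$ with randomness taken from $K'$, using the scheme of Lemma \ref{window} between the times $t^*$ and $t^*+n$, and $\Phi$ at all other times. The law of $S_{t^*}$ is absolutely continuous with respect to $\lambda$, so $(S_t,\eta_t)_{t\ge0}$ has the same law as under $\Pp^+$. Each $S_t$ is a function of $(S_0,K,\eta_0^{t-1})$. Put
\[
V=(S_0,Y_0^{L-1},S_L).
\]
By \eqref{tstar}, there is an event $E$ of probability at least $0.97$ on which $L\ge t^*+n$ and both conclusions of Lemma \ref{window} hold. On $E$, the first conclusion gives $S_L=\bar\psi(K,e_0)$ for a fixed function $\bar\psi$.

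Let $E'$ be the event that $e_0$ is not an atom of its conditional law given $V$. We check that $E\subset E'$ almost surely. Let $\mathcal F$ be generated by $(Y_t)_{t\ge0}$ and by the $S_t$ with $0\le t\le t^*$ or $t\ge t^*+n$. Put $\zeta=\eta_{t^*}^{t^*+n-1}$. By the Markov property, the law of $\zeta$ given $\mathcal F$ is its law given $(S_{t^*},Y_{t^*}^{t^*+n-1},S_{t^*+n})$. So, on $E$, $\zeta$ is not an atom of this law. Now $V$ is $\mathcal F$-measurable on the event $\{L\ge t^*+n\}\in\mathcal F$. On $E\setminus E'$, the variable $\zeta$ thus lies in a countable set determined by $\mathcal F$ without being an atom. This has probability zero.

Apply Lemma \ref{extract} to $(V,e_0)$, conditionally on $E'$, with $\delta=0.01$. Define the new key as the variable given by that lemma on $E'$, and as $K''$ outside $E'$. The new key is uniform and independent of $V$, and it equals $\chi(e_0)$ with probability at least $0.96$. We have thus defined a map
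\[
T:\big((S_0,K),e_0\big)\longmapsto(S_L,\text{new key})
\]
for which the product of $\lambda^+$ and the uniform law is invariant.

\emph{Step 3: iteration.} Let $Q_{i+1}=T(Q_i,e_i)$, $i\in\mathbb Z$, be the stationary chain, and let $V_i$ be the variable $V$ of block $i$. Fix $i_0$. By induction on $i$, Step 2 shows that the key in $Q_i$ is independent of $(V_{i_0},\ldots,V_{i-1})$, a vector which contains the state in $Q_i$. Hence $(V_i)$ is a stationary Markov chain with the same marginal law and transitions as in the original model. The returns generated by $(Q_i,e_i)$ therefore have the law of $(Y_t)$ under $\Pp^+$. Moreover,
\[
Q_2=\big(\bar\psi(\chi(e_0),e_1),\,\chi(e_1)\big)
\]
with probability at least $1-0.04-0.03-0.04>1/2$. Lemma \ref{sync} gives a solution $Q_i'=q(e_{<i})$ of the same recursion, such that the law of $(Q_i',e_i)_i$ is at most twice that of $(Q_i,e_i)_i$.

We now define $\sigma_t'$. Find the last marker $\tau\le t$, and apply $q$ to the blocks before $\tau$. From the resulting state and key, run Step 2 with $\eta_\tau^{t-1}$, and apply $h$ to the state reached. Then $\sigma_t'$ is a fixed function of $\eta_{<t}$.

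Under $\Pp^+$, the law of $(\sigma_t'\eta_t)$ is at most twice the law of $(Y_t)$. Since $L$ is a function of the returns, \eqref{kac} gives the same inequality for the stationary laws. A stationary law which is absolutely continuous with respect to an ergodic one is equal to it. This proves (1).

\medskip
\noindent{\bf Proof of (2).} We have $H\le\Ent(\sigma_0)<\infty$. Suppose that $H=0$, so that $\sigma_0$ is a function of $(\sigma_t\eta_t)_{t<0}$. Under (A), the sequences $(\sigma_t)$ and $(\eta_t)$ are independent. By Fubini's theorem, $\sigma_0$ is then a function of $\sigma_{<0}$, hence of $\sigma_{<-k}$ for every $k$. Mixing forces $\sigma_0$ to be constant, a contradiction. So $0<H<\infty$. Since $H$ is preserved by equivalence, Theorem \ref{criterion}(1) concludes. \hfill$\Box$

\subsection{Proofs of Theorem \ref{minimax} and Corollary \ref{gauss}}
By Proposition \ref{iid}, each model of $\mathcal I(\mathcal G)$ is equivalent to a model of $\mathcal A_\rho(\mathcal G)$ with the same $g$. This proves the theorem.

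For the upper bound in the corollary, we use Proposition 4.1 of \cite{CDT}. For each integer $m\ge1$, it provides an estimator whose risk is at most a numerical constant times
\[
\int_{|x|>\pi m}|g^*|^2+\frac{m^2(M_2+1)}n+\frac{1+\sum_{k\ge1}\beta_\infty(k)}n\int_{-\pi m}^{\pi m}|f_\varepsilon^*|^{-2}.
\]
Here $|f_\varepsilon^*(x)|^{-2}=\cosh(\pi x)$, and we take $m=\lceil\ln n/(2\pi^2)\rceil$.

For the lower bounds, we use a classical two-point argument (see \cite{Fan}). Let $g_0$ be the standard Cauchy density. Let $\psi\ne0$ be a real Schwartz function with $\psi^*$ supported in $[-1,1]$. With $m=2\ln n$, put
\[
g_1(x)=g_0(x)+c_0m^{-s}\psi(x)\cos(mx).
\]
For a small constant $c_0$ and large $n$, $g_1$ is a density satisfying \eqref{sob} strictly, and $\|g_1-g_0\|^2=c_0^2m^{-2s}\|\psi\|^2/2$. Let $u=(g_1-g_0)*f_\varepsilon$. Carlson's inequality and the bound $|(f_\varepsilon^*)'|\le\E|\varepsilon_0|$ give
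\[
\|u\|_1^2\le C\|u^*\|\,\|(u^*)'\|\le C'e^{-\pi m/2}.
\]
So $n\|u\|_1\to0$. The signs are independent of $Z_1^n$ in the i.i.d.\ model. Hence the total variation distance between the two i.i.d.\ laws of $Y_1^n$ tends to zero.

Multiply each $g_j$ by a smooth cutoff and renormalize. Then mix it with a small multiple of a smooth density as in Proposition \ref{smooth}, whose point $x_0$ lies to the left of the support of the cutoff. The resulting densities satisfy the assumptions of that proposition. They approximate $g_j$ as closely as we wish in $\mathbb L_1$ and in the two norms of \eqref{sob}. So they can be chosen in $\mathcal G_s$, at squared distance of order $m^{-2s}$, with the total variation distance still tending to zero. By Propositions \ref{iid} and \ref{smooth}, their i.i.d.\ laws of returns are realized both in $\mathcal A_\rho(\mathcal G_s)$ and in $\mathcal C_\kappa(\mathcal G_s)$. Le Cam's inequality gives the two lower bounds. \hfill$\Box$

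\subsection{Technical lemmas}\label{lemmas}

\begin{lem}\label{extract}
Let $V$ and $\zeta$ be random variables such that the law of $\zeta$ given $V$ is almost surely nonatomic, and let $\delta\in(0,1)$. There exist a map $\chi$, and two functions $K\in[0,1]$ and $C\in\{0,1\}$ of $(V,\zeta)$, such that:
\begin{enumerate}
\item $K$ is uniform and independent of $(V,C)$;
\item $K=\chi(\zeta)$ on $\{C=1\}$, and $\Pp(C=0)\le\delta$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof.} We may assume that $\zeta\in[0,1)$. Let $m_v$ be its law given $V=v$, and put $\delta'=\delta/2$ and $\delta_i=2^{-i}\delta'$.

We start as in \cite{AKRRW}. Let $(m_v')$ be any kernel of nonatomic laws on $[0,1)$. Let $b$ take independent symmetric values $\pm1$ on the dyadic intervals $J$ of length $2^{-l}$. The mean square of $\int b\,dm_V'$ is $\E\sum_Jm_V'(J)^2$, which tends to zero as $l\to\infty$. Hence, given finitely many such kernels, there is a deterministic $b$ for which all these integrals are as small as we wish in probability.

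We can thus choose successively $b_1,b_2,\ldots:[0,1)\to\{\pm1\}$ with the following property. Outside a set of $v$ of probability at most $\delta_i$, the $m_v$-conditional mean of $b_i$ given each possible value of $(b_1,\ldots,b_{i-1})$ is at most $\delta_i$ in absolute value. Call $v$ good if it avoids all these sets, so that $\Pp(V\text{ is good})\ge1-\delta'$.

For good $v$, each value of $(b_1,\ldots,b_i)$ has $m_v$-probability between $(1-\delta')2^{-i}$ and $e^{\delta'}2^{-i}$. Read the $b_i$ with odd and even indices as the binary digits of two numbers $\chi$ and $\chi'$. Under $m_v$, the pair $(\chi,\chi')$ then has a density $r_v\ge1-\delta'$ on $[0,1]^2$, which we take jointly measurable.

Set $C=1$ if $V$ is good and
\[
\int_0^{\chi'(\zeta)}r_V(\chi(\zeta),u)\,du\le1-\delta',
\]
and $C=0$ otherwise. For good $v$, we get
\[
\Pp(C=1,\ \chi(\zeta)\in dw\mid V=v)=(1-\delta')\,dw .
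\]
So $\Pp(C=0)\le\delta$, and $\chi(\zeta)$ is uniform given $V$ and $C=1$. Put $K=\chi(\zeta)$ on $\{C=1\}$. On $\{C=0\}$, let $K$ be the value at $\zeta$ of the distribution function of $\zeta$ given $V$ and $C=0$. This conditional law is nonatomic, so $K$ is again conditionally uniform. \hfill$\Box$

\begin{lem}\label{window}
Under the assumptions of Theorem \ref{markovthm}(1), let $\lambda$ be the law of $S_0$ and let $\delta>0$. There exists $n$ with the following property. Given independent variables $S_0\sim\lambda$, $\eta_0^{n-1}$ and $U$ uniform, one can define each $S_t$, $1\le t\le n$, as a function of $(S_0,U,\eta_0^{t-1})$, so that $(S_0^n,\eta_0^{n-1})$ has its law under \eqref{hmm} and, with probability at least $1-\delta$:
\begin{enumerate}
\item $S_n=\psi(U,\eta_0^{n-1})$, for a fixed function $\psi$;
\item $\eta_0^{n-1}$ is not an atom of its conditional law given $(S_0,Y_0^{n-1},S_n)$.
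\end{enumerate}
\end{lem}

\noindent{\bf Proof.} We show that each conclusion fails with probability tending to zero as $n\to\infty$. Let $\mu$ be the law of $\sigma_0$ and $\mathcal D$ its set of atoms. As $\mu(\mathcal D)<1$ and $(\sigma_t)$ is ergodic,
\begin{equation}\label{atoms}
\Pp(\sigma_1,\ldots,\sigma_l\in\mathcal D)\longrightarrow0\quad\text{as }l\to\infty .
\end{equation}
Given the returns, $\eta_0^{n-1}$ and $\sigma_0^{n-1}$ determine each other. We may therefore replace the former by the latter in (2).

\emph{Case} (A). Draw $S^*\sim\lambda$ from $U$. Then draw $S_n$ by a maximal coupling of $\lambda$ with the law of $S_n$ given $S_0$. Finally, draw $S_1^{n-1}$ from its law given $(S_0,S_n)$. Then $\Pp(S_n\ne S^*)$ is the $\beta$-mixing coefficient between $S_0$ and $S_n$, which gives (1).

Since $\nu$ has a density, the law of $\sigma_0^{n-1}$ given $(S_0,Y_0^{n-1},S_n)$ is absolutely continuous with respect to its law given $(S_0,S_n)$. If (2) fails, $M=(\sigma_t)_{n/3\le t\le2n/3}$ thus belongs to a countable set determined by $(S_0,S_n)$. By mixing and the Markov property, the law of $(S_0,M,S_n)$ is within $o(1)$ of the product of its three marginals in total variation. Under this product, $M$ falls in that countable set only if it is an atom of its own law, almost surely. We conclude by \eqref{atoms}.

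\emph{Case} (B). By stationarity, for $\lambda\otimes\nu$-almost every $(s,u)$, the law of $\Phi(s,u,\xi_0)$ has a density $p(s,u;\cdot)$ with respect to $\lambda$. Read $\xi_0^{n-2}$ from $U$, and use $\Phi$ for the first $n-1$ steps. Put
\[
p_n=p(S_{n-1},\eta_{n-1};\cdot),\qquad\bar p_n=\E\big(p_n\mid\eta_0^{n-1},\xi_0^{n-2}\big).
\]
Since $S_t$ is a function of $(\eta_{<t},\xi_{<t})$, stationarity and martingale convergence give $\E\int|p_n-\bar p_n|\,d\lambda\to0$. With unused parts of $U$, draw $S^*$ from $\bar p_n$, and then $S_n$ from $p_n$ by a maximal coupling. This gives (1), as $S^*$ is a function of $(U,\eta_0^{n-1})$.

The law of $(S_0^n,Y_0^{n-1})$ has a density with respect to the product of $\lambda^{\otimes(n+1)}$ and Lebesgue measure. So the law of $\sigma_1^{n-1}$ given $(S_0,Y_0^{n-1},S_n)$ is absolutely continuous with respect to $\mu^{\otimes(n-1)}$. Its atoms lie in $\mathcal D^{n-1}$, and \eqref{atoms} gives (2). \hfill$\Box$

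\begin{lem}\label{sync}
Let $((Q_i,e_i))_{i\in\mathbb Z}$ be stationary, with $Q_{i+1}=T(Q_i,e_i)$ and $e_i$ independent of $(Q_{\le i},e_{<i})$. Assume that $\Pp(Q_2=\psi(e_0,e_1))>1/2$ for some $\psi$. Then there exists $q$ such that $Q_i'=q(e_{<i})$ satisfies the same recursion, and the law of $(Q_i',e_i)_{i}$ is at most twice the law of $(Q_i,e_i)_{i}$.
\end{lem}

\noindent{\bf Proof.} The sequence $e=(e_i)$ is i.i.d. The law $m_i$ of $Q_i$ given $e$ depends only on $e_{<i}$, and $m_{i+1}$ is the image of $m_i$ under $T(\cdot,e_i)$. So the mass $a_i$ of the largest atom of $m_i$ is nondecreasing in $i$. By stationarity it does not depend on $i$, and by ergodicity of $e$ it is a constant $a$. The assumption gives $a>1/2$.

The atom of mass $a$ is therefore unique. Call it $Q_i'=q(e_{<i})$. The point $T(Q_i',e_i)$ has $m_{i+1}$-mass at least $a$, so it equals $Q_{i+1}'$. The events $\{Q_i=Q_i'\}$ increase with $i$, and each has conditional probability $a$ given $e$. They thus coincide almost surely with a single event $\Omega_0$. For $\phi\ge0$,
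\[
\E\,\phi(Q',e)=a^{-1}\E\big[\phi(Q,e)\mathbf 1_{\Omega_0}\big]\le2\,\E\,\phi(Q,e).\qquad\Box
\]

\end{document}
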